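# ABS-TYPE METHODS FOR FULL ROW RANK LINEAR SYSTEMS: THE OPTIMAL CUBIC TERM IN THE DETERMINISTIC MULTIPLICATION COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini, Mahdavi-Amiri and Peyghami gave an ABS-type method whose $i$-th iterate solves the first $2i$ equations of a full row rank system, with leading cost $5n^3/4$ multiplications in the square case. For fixed $k$, we study all deterministic methods, in exact real arithmetic with sign tests, that read $k$ equations per step and solve all the equations read so far before reading more. We determine their least worst-case number of multiplications up to $o(n^3)$ as an explicit combinatorial maximum, by giving an ABS-type algorithm and a matching lower bound. For square systems and $k=1$, the optimum is $\big((2\sqrt3-3)/12+o(1)\big)n^3$. For square systems and $k=2$, it lies between $(\sqrt7-2)n^3/24$ and $n^3/36$, up to $o(n^3)$.

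## 1. INTRODUCTION

The ABS class of Abaffy, Broyden and Spedicato [1, 2] consists of direct methods for the system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1.1}$$

Throughout, $\operatorname{rank}A=m$. The distinguishing property of the basic class is that each iterate solves the equations considered so far and is computed without using the remaining ones.

Amini, Mahdavi-Amiri and Peyghami [3] retained this property while treating two equations per step; see also [4]. Their method ends after $\lceil m/2\rceil$ steps. For $m=n$, its faster version has leading cost $5n^3/4$ multiplications, against $3n^3/2$ for Huang's method. The smallest count we know of in the ABS literature for general matrices is $n^3/3$. It is attained by the pivoted implicit LU method and the implicit LX method [13].

Fast matrix multiplication solves (1.1) in subcubic time when the whole system is available at the start. Storjohann and Yang [14] showed that $O(n^\omega)$ operations, where $\omega$ is an exponent for matrix multiplication, also suffice when the rows arrive one by one; see also van den Brand [5]. Their formulation requires all leading principal minors to be nonzero.

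Here we assume only full row rank, as in [3], and treat any fixed number $k$ of equations per step. We define an integer $\Phi_k(m,n)$ by a counting problem. We then prove that the least worst-case number of multiplications of a deterministic method, in exact real arithmetic with sign tests, is

$$\tfrac12\Phi_k(m,n)+o(n^3).$$

For square systems, this lowers the coefficient $5/4$ of [3] to at most $1/36$. With one equation per step, it lowers the coefficient $1/3$ to $(2\sqrt3-3)/12\approx0.0387$, which is best possible. The lower bound also covers methods that do not use an Abaffian. In particular, within this model the hypothesis on the minors in [14] cannot be dropped without returning to cubic cost.

Section 2 recalls the ABS method and describes a rank $k$ update with a particular pivoting rule. Section 3 implements this update economically. Section 4 proves the lower bound. Section 5 combines the two bounds in the main result, Theorem 4, and compares the operation counts.

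## 2. THE ABS METHOD AND THE RANK $k$ UPDATE

The basic ABS method keeps an iterate $x$ and a matrix $H$, the Abaffian, whose rows span the null space of the equations already treated. For a new equation $a^Tx=\beta$, it chooses $z,w$ with $z^THa\ne0$ and $w^THa\ne0$, and sets

$$x\leftarrow x-\frac{a^Tx-\beta}{z^THa}H^Tz,\qquad H\leftarrow H-\frac{Haw^TH}{w^THa}.$$

To treat several equations at once, put $l=\lceil m/k\rceil$ and divide (1.1) into consecutive blocks $A_ix=b_i$, $1\le i\le l$. Block $i$ has $k_i$ equations, with $k_i=k$ for $i<l$. We write $[n]=\{1,\dots,n\}$.

**DEFINITION 1.** A *$k$-method* is a deterministic algorithm that does the following for every full row rank system (1.1). At step $i$ it reads $A_i,b_i$ and, before reading another block, outputs a vector $x_i$ with $A_jx_i=b_j$ for all $j\le i$.

For given $m,n,k$, the algorithm is a finite computation tree. It may apply $+,-,\times,\div$ and three-way sign tests to data already read, to earlier results and to arbitrary real constants. Its storage is unrestricted. Divisions and products by constants count as multiplications, subtractions count as additions, and tests are free.

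The implicit LX method is a 1-method, and the algorithms of [3] are 2-methods.

We use a block form of the ABS update; such forms are well known [2, 13]. What matters below is that the pivots are the first admissible indices.

Start with $x_0=0$, $H_0=I$ and $B_0=\emptyset$, and write $h_q^{(i)}=H_i^Te_q$. At step $i$, scan the indices $q\notin B_{i-1}$ in increasing order. Accept $q$ if $A_ih_q^{(i-1)}$ is outside the span of the corresponding vectors for the indices already accepted at this step. Stop as soon as $k_i$ indices have been accepted.

Let $J_i$ be the set of accepted indices, and let $P_i$ have columns $h_q^{(i-1)}$, $q\in J_i$. Put $B_i=B_{i-1}\cup J_i$ and

$$Q_i=P_i(A_iP_i)^{-1},\qquad x_i=x_{i-1}-Q_i(A_ix_{i-1}-b_i), \tag{2.1}$$

$$H_i=H_{i-1}-H_{i-1}A_i^TQ_i^T. \tag{2.2}$$

**THEOREM 1.** *If $A$ has full row rank, these steps are well defined and the following properties hold.*

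(i) *The vector $x_i$ solves the first $i$ blocks.*

(ii) *For $q\in B_i$ we have $h_q^{(i)}=0$. For $q\notin B_i$, the vector $h_q^{(i)}-e_q$ is supported in $B_i\cap[q]$.*

(iii) *The vectors $h_q^{(i)}$, $q\notin B_i$, form a basis of the common null space of $A_1,\dots,A_i$.*

PROOF: The statements hold for $i=0$. Assume them for $i-1$. By the rank assumption, $A_i$ maps the common null space of the earlier blocks onto $\mathbb R^{k_i}$. Hence the scan succeeds and $A_iP_i$ is nonsingular. We have $A_iQ_i=I$ and $A_jQ_i=0$ for $j<i$. This gives (i), and shows that

$$h_q^{(i)}=(I-Q_iA_i)h_q^{(i-1)} \tag{2.3}$$

is annihilated by $A_1,\dots,A_i$.

The vector (2.3) is zero for $q\in B_i$. For $q\notin B_i$, the scanning rule gives

$$A_ih_q^{(i-1)}=\sum_{p\in J_i,\ p<q}\xi_pA_ih_p^{(i-1)}$$

for some scalars $\xi_p$. Therefore $h_q^{(i)}=h_q^{(i-1)}-\sum_p\xi_ph_p^{(i-1)}$, which proves (ii). By (ii), the $n-|B_i|$ nonzero vectors are independent, and (iii) follows. ∎

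In particular, the general solution of (1.1) is $x_l+H_l^Ty$ with $y\in\mathbb R^n$.

The scan needs no row of the Abaffian beyond $\max J_i$, and by (ii) the earlier rows are the shorter ones. This suggests the following measure of work.

**DEFINITION 2.** A *schedule* is a sequence $J_1,\dots,J_l$ of disjoint subsets of $[n]$ with $|J_i|=k_i$. With $B_i=J_1\cup\dots\cup J_i$ and $c_i=\max J_i$, put

$$\varphi_i=\#\{(p,q):\ p<q<c_i,\ \ p\in B_{i-1},\ \ q\notin B_i\}. \tag{2.4}$$

Let $\Phi_k(m,n)$ be the maximum of $\varphi_1+\dots+\varphi_l$ over all schedules.

## 3. PRECONDITIONING AND DELAYED UPDATING OF THE ABAFFIAN

We now carry out step $i$ with about $\varphi_i/2$ multiplications. In this section $k$ and $\varepsilon>0$ are fixed, and implied constants may depend on them.

The first lemma allows a matrix to be applied to $k$ vectors for nearly the price of one. It is a form of a known result on thin matrix products, going back to Brockett and Dobkin [6]. We include a proof for completeness.

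**LEMMA 1.** *There are integers $N$ and $R\le(1+\varepsilon)N^2$, vectors $y_\nu,z_\nu\in\mathbb R^{kN}$ and linear forms $L_\nu$ such that*

$$I_k\otimes M=\sum_{\nu=1}^R L_\nu(M)\,y_\nu z_\nu^T\qquad\text{for all }M\in\mathbb R^{N\times N}. \tag{3.1}$$

PROOF: It suffices to find $R$ rank one matrices whose span contains every $I_k\otimes M$. For $k=1$ take $N=R=1$.

Let $k=2$. Put $u_0=(1,0)^T$, $u_1=(0,1)^T$ and $u_2=u_0+u_1$. Fix $r\ge1$ and $d=2^r$. For $\alpha\in\{0,1,2\}^r$, let $u_\alpha=u_{\alpha_1}\otimes\dots\otimes u_{\alpha_r}$. Let $\mathcal S$ be the span of the $3^r$ matrices $u_\alpha u_\alpha^T$.

Consider the $r3^{r-1}$ pairs $y=u_\alpha$, $z=u_{\alpha'}$, where $\alpha'$ is obtained from $\alpha$ by changing one $0$ to $1$. Their matrices $yz^T$ are independent, since they are distinct $r$-fold tensor products of members of the basis

$$u_0u_0^T,\quad u_1u_1^T,\quad u_2u_2^T,\quad u_0u_1^T$$

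of $\mathbb R^{2\times2}$. Let $\mathcal T\subset\mathbb R^{d\times d}$ be their span.

For each pair, $y+z$ is again one of the vectors $u_\alpha$. Thus $yy^T$, $zz^T$ and $yz^T+zy^T$ belong to $\mathcal S$. Consequently

$$\begin{pmatrix}y\\-z\end{pmatrix}\begin{pmatrix}z\\y\end{pmatrix}^{T}=\begin{pmatrix}yz^T&yy^T\\-zz^T&-zy^T\end{pmatrix}$$

differs from $I_2\otimes yz^T$ by a matrix whose four blocks lie in $\mathcal S$. Hence $I_2\otimes\mathcal T$ lies in the span of

$$r3^{r-1}+4\cdot3^r=(1+12/r)\dim\mathcal T$$

rank one matrices.

Fix $\eta>0$. By the Kővári–Sós–Turán theorem [10], for large $N$ every set of more than $\eta N^2$ positions in an $N\times N$ array contains all crossings of some $d$ rows with some $d$ columns. Starting from $\mathcal Z=0$, enlarge a subspace $\mathcal Z\subset\mathbb R^{N\times N}$ as follows. Choose matrix units forming a basis of a complement of $\mathcal Z$. If there are more than $\eta N^2$ of them, place a copy of $\mathcal T$ on a $d\times d$ grid among their positions, and add this copy to $\mathcal Z$. The sum is direct.

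At the end, $\mathbb R^{N\times N}$ is a direct sum of copies of $\mathcal T$ and the span of at most $\eta N^2$ matrix units. Each remaining unit needs two rank one matrices. So $R\le(1+12/r+2\eta)N^2$, which settles $k=2$.

For general $k$, choose $t$ with $2^t\ge k$. Up to fixed permutations of rows and columns, $I_{2^t}\otimes M_1\otimes\dots\otimes M_t$ is the tensor product of the matrices $I_2\otimes M_j$. By linearity, all matrices $I_{2^t}\otimes M$ with $M$ of order $N^t$ lie in the span of $R^t$ rank one matrices. Restrict to the first $k$ block rows and columns, and take $R/N^2$ sufficiently close to $1$. ∎

**LEMMA 2.** *A $p\times q$ matrix $M$ can be preconditioned in $O((p+1)(q+1))$ operations so that, for any $Y$ with at most $k$ columns, $MY$ can be computed in either of the following ways:*

(a) *with at most $\frac12(1+\varepsilon)pq+O(p+q)$ multiplications and $O(pq+p+q)$ additions;*

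(b) *with at most $(1+\varepsilon)pq+O(p+q)$ operations of each kind.*

PROOF: Pad with zeros so that $Y$ has $k$ columns and $M$ is an $N\times N$ array of equal-sized blocks of even width. Identity (3.1) is linear in the entries of $M$, so it remains valid when they are blocks. Precompute the $R$ block combinations $L_\nu(M)$.

Applying $I_k\otimes M$ to the stacked columns of $Y$ now takes one product of each $L_\nu(M)$ with a vector, and $O(p+q)$ further operations. Each $L_\nu(M)$ has size $(p/N+O(1))\times(q/N+O(1))$. Ordinary evaluation of these products gives (b).

For (a), apply Winograd's identity [16] to each row $w$ of $L_\nu(M)$:

$$\sum_jw_jy_j=\sum_j(w_{2j-1}+y_{2j})(w_{2j}+y_{2j-1})-\sum_jw_{2j-1}w_{2j}-\sum_jy_{2j-1}y_{2j}.$$

The second sum on the right is precomputed, and the third is common to all rows. ∎

Next we postpone the updates (2.2), a standard device in dynamic linear algebra [5, 11]. Put $s=k\lceil n^{5/6}\rceil$; we may assume $s\le n$. Group the steps into *epochs* of $s/k$ steps, the last possibly shorter. Let $\bar H$ and $\bar B$ be the Abaffian and the pivot set at the beginning of an epoch, and put $\bar h_q=\bar H^Te_q$.

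During the epoch, the current Abaffian is represented as

$$H_{i-1}^T=(I-DC)\bar H^T, \tag{3.2}$$

where $C$ has at most $s$ rows and $D$ has at most $s$ columns. Both are initially empty. By (2.3), this representation is maintained by

$$D\leftarrow\big[\,D-Q_i(A_iD),\ \ Q_i\,\big],\qquad C\leftarrow\begin{bmatrix}C\\A_i\end{bmatrix}. \tag{3.3}$$

Before this update, the vectors needed in the scan are

$$A_ih_q^{(i-1)}=Y^T\bar h_q,\qquad\text{where }Y^T=A_i-(A_iD)C. \tag{3.4}$$

Finally, divide the increasing list of indices outside $\bar B$ into consecutive *panels* of $s$ indices, the last possibly shorter. Put $\lambda(q)=|\bar B\cap[q]|$. By Theorem 1(ii), the rows of $\bar H$ in a panel with largest index $q$ consist of their unit entries and a matrix with $\lambda(q)$ columns. We call this matrix the *compressed panel*.

**ALGORITHM 1.** (The matrix $A$ has full row rank.)

Set $x_0=0$, $\bar H=I$ and $\bar B=\emptyset$. In each epoch, perform (1), then (2)–(4) for each step $i$ of the epoch, and then (5).

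(1) Precondition the compressed panels by Lemma 2. Let $C$ and $D$ be empty.

(2) Read $A_i,b_i$ and form $Y$ as in (3.4).

(3) Compute the rows of $\bar HY$ by Lemma 2, one panel at a time, in increasing order. Use them to carry out the scan of Section 2. Stop as soon as $J_i$ is complete.

(4) Form the columns $\bar h_q-D(C\bar h_q)$, $q\in J_i$, of $P_i$. Compute $Q_i$ and $x_i$ by (2.1), output $x_i$, and apply (3.3).

(5) Replace $\bar H$ by $\bar H-(\bar HC^T)D^T$, using Strassen's algorithm on $s\times s$ blocks. Replace $\bar B$ by the current pivot set.

**THEOREM 2.** *For fixed $k$ and $\varepsilon>0$, Algorithm 1 is a $k$-method using $O(n^2)$ storage and $O(n^3)$ arithmetic operations. Let $\varphi=\sum_i\varphi_i\le\Phi_k(m,n)$ be the value of the schedule it generates. With version (a) of Lemma 2, it performs at most*

$$\tfrac12(1+\varepsilon)\varphi+O(n^{2.84})$$

*multiplications. With version (b), it performs at most $(1+\varepsilon)\varphi+O(n^{2.84})$ additions. For $k=1$, one may take $\varepsilon=0$.*

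PROOF: By (3.2)–(3.4), the algorithm produces the iterates of Theorem 1. The matrices $\bar H,C,D$ and the preconditioned panels occupy $O(n^2)$ storage.

Suppose step $i$ visits $T$ panels, with largest indices $q_1<\dots<q_T$. The last of these panels contains $c_i$. For $t\le T-2$, panel $t+1$ has $s$ indices $q$, each satisfying $q<c_i$ and $\lambda(q)\ge\lambda(q_t)$. Therefore

$$\sum_{t=1}^Ts\lambda(q_t)\le\sum_{q<c_i,\ q\notin\bar B}\lambda(q)+2sn\le\varphi_i+3sn.$$

The last inequality uses $\bar B\subset B_{i-1}$ and $|B_i\setminus\bar B|\le s$.

The lower order terms of Lemma 2 contribute $O(n)$ per panel, hence $O(n^2/s)=O(ns)$ per step. Each independence test involves vectors of length at most $k$ and costs $O(1)$. Thus (3) takes at most $\frac12(1+\varepsilon)\varphi_i+O(ns)$ multiplications in version (a), or $(1+\varepsilon)\varphi_i+O(ns)$ additions in version (b). In both versions it takes $O(n^2)$ operations in all.

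Parts (2) and (4) cost $O(ns)$ per step. The terms $O(ns)$ therefore total $O(n^{17/6})$.

Strassen's algorithm [15] multiplies matrices of order $s$ in $O(s^{\log_27})=O(s^{2.808})$ operations. Parts (1) and (5) thus cost $O(n^2s^{0.808})$ per epoch. Over the $O(n/s)$ epochs, this is $O(n^3s^{-0.192})=O(n^{2.84})$. ∎

**REMARK 1.** By Theorem 1, $B_i$ is the set of pivot columns in the reduced row echelon form of the first $i$ blocks. If all leading principal minors of $A$ are nonzero, each $B_i$ is an initial segment of $[n]$. Then $\varphi=0$, and Algorithm 1 has subcubic cost.

## 4. OPTIMALITY OF THE ALGORITHM

We show that any $k$-method can be forced to pay for any schedule. The proof uses the parameter counting of Motzkin and Belaga; see [7, Chapter 5]. Such counting gives the classical lower bound for preconditioned matrix-vector products [17]. Lower bounds for other dynamic problems in computation trees, including matrix rank, appear in [8, 9].

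The additional difficulty here is that every row presented must be independent of its predecessors. Generic rows will not serve, by Remark 1. We use rows that the method cannot quickly distinguish from dependent ones.

Choose real numbers $\gamma_{qp}$, $1\le p<q\le n$, algebraically independent over $\mathbb Q$, and put

$$g_p=e_p+\sum_{q>p}\gamma_{qp}e_q,\qquad G_p=\operatorname{span}(g_1,\dots,g_p),\qquad G_0=0.$$

A subspace is *defined over* a field $E\subset\mathbb R$ if it has a basis in $E^n$. Sums and intersections of such subspaces are defined over $E$, and their reduced echelon bases have entries in $E$.

The last vector in the reduced echelon basis of $G_p$ is $g_p$. Thus a field over which all the $G_p$ are defined contains every $\gamma_{qp}$. A single $G_c$ is defined over the field $K_c$ generated by the $c(n-c)$ nontrivial entries of its reduced echelon basis.

For a subspace $V$ and $1\le t\le n-\dim V$, let

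$$f_t(V)=\min\{q:\ \dim(V+G_q)=\dim V+t\}.$$

We call these indices the *gaps* of $V$. The quantity

$$\sigma_j(V)=\sum_{t=1}^j\big(f_t(V)-t\big)$$

counts the pairs $p<q\le f_j(V)$ in which $q$ is a gap and $p$ is not. The next lemma is a form of the usual codimension count for Schubert cells.

**LEMMA 3.** *Let $c=f_j(V)$. If $G_c$ and $W=V\cap G_c$ are defined over $E$, then*

$$\operatorname{trdeg}_{\mathbb Q}E\ge c(n-c)+\sigma_j(V).$$

PROOF: We enlarge $E$ successively so that $G_1,G_2,\dots,G_n$ become defined over it. Suppose that $G_{p-1}\subset G_p\subset X$, with $G_{p-1}$ and $X$ defined over the current field. Then $G_p/G_{p-1}$ is a line in $X/G_{p-1}$. It can be specified by adjoining at most $\dim(X/G_{p-1})-1$ numbers.

If $p>c$, take $X=\mathbb R^n$, which requires at most $n-p$ numbers. If $p\le c$ is a gap, take $X=G_c$, which requires at most $c-p$ numbers.

If $p\le c$ is not a gap, then $g_p\in V+G_{p-1}$, and hence $g_p\in W+G_{p-1}$. Take $X=W+G_{p-1}$. In this case

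$$\dim(X/G_{p-1})=\dim(V\cap G_c)-\dim(V\cap G_{p-1}),$$

which is the number of non-gaps among $p,\dots,c$. So at most $c-p-\#\{\text{gaps }q:\ p<q\le c\}$ numbers are required.

Altogether we adjoin at most $\binom c2+\binom{n-c}2-\sigma_j(V)$ numbers. The resulting field has transcendence degree at least

$$\binom n2=\binom c2+\binom{n-c}2+c(n-c),$$

and the lemma follows. ∎

**LEMMA 4.** *Suppose that a $k$-method has processed blocks $1,\dots,i-1$, and that all equations of block $i$ except the last have been fixed. Suppose that all the rows fixed so far are independent, and let $V$ be their span. Let $c=f_j(V)$ and $\sigma=\sigma_j(V)$, where $1\le j\le n-\dim V$.*

*Then the last equation can be chosen, with its row in $G_c\setminus V$, so that step $i$ performs at least $(\sigma-n)/2$ multiplications. It can also be chosen, with its row in $G_c\setminus V$, so that step $i$ performs at least $\sigma-n$ additions.*

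PROOF: The set $G_c\setminus V$ is nonempty, so we may assume $\sigma>n$. In the computation tree, insert a test of the divisor before every division. Replace every branch taken by no full row rank input with a leaf marked "failure". This changes no costs on valid inputs. On arbitrary data, step $i$ now ends with either an output or a failure.

Let $F\subset\mathbb R$ be a finitely generated field containing the $\gamma_{qp}$, the constants of the tree and all the data fixed so far. The space $W=V\cap G_c$ has a basis over $F$. Let $v$ be a combination of this basis with coefficients algebraically independent over $F$. Then every polynomial over $F$ that vanishes at $v$ vanishes on all of $W$.

Since $v\in V$, the value $v^Tx$ is the same for all solutions of the fixed equations. Choose $\beta\in\{0,1\}$ different from this value. We consider last equations of the form $a^Tx=\beta$.

Run step $i$ on the invalid row $a=v$. For the first assertion, let $\Gamma$ be the longest initial part of its path containing fewer than $(\sigma-n)/2$ multiplications. For the second, let $\Gamma$ be the longest initial part containing fewer than $\sigma-n$ additions. Each quantity used along $\Gamma$ is a rational function $u\in F(a)$, regular at $v$. Results of earlier steps are constants in $F$.

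*Claim 1. There is a set $\Theta\subset F$ with $|\Theta|<\sigma-n$ such that each of these functions has the form*

$$u=\kappa\tilde u+\kappa',\qquad \kappa,\kappa'\in F,\quad\kappa\ne0,\quad\tilde u\in\mathbb Q(\Theta)(a). \tag{4.1}$$

When counting multiplications, maintain (4.1) with $\kappa=1$. Constants and coordinates of $a$ have this form, and sums and differences preserve it. For a product or quotient, add the constants $\kappa'$ of its two operands to $\Theta$. The result then lies in $\mathbb Q(\Theta)(a)$. Each multiplication adds at most two elements to $\Theta$.

When counting additions, maintain (4.1) with $\kappa'=0$. Constants and coordinates have this form, and products and quotients preserve it. For a sum or difference, write

$$\kappa_1\tilde u_1\pm\kappa_2\tilde u_2=\kappa_1\big(\tilde u_1\pm(\kappa_2/\kappa_1)\tilde u_2\big)$$

and add the one element $\kappa_2/\kappa_1$ to $\Theta$. This proves Claim 1.

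*Claim 2. Every neighbourhood of $v$ contains a row $a\in G_c\setminus V$ whose computation follows $\Gamma$.*

Suppose that some neighbourhood contains no such row. Inside it, choose an open box $U\ni v$ with rational vertices. Take it so small that all the functions above are regular on $U$, and every tested function that is nonzero at $v$ keeps its sign on $U$.

A point $a\in U$ follows $\Gamma$ exactly when $u(a)=0$ for all tested functions $u$ with $u(v)=0$. By (4.1), these conditions can be written as

$$\tilde u(a)=\tilde u(v). \tag{4.2}$$

Let $S$ be the set of points of $G_c\cap U$ that satisfy them. The choice of $v$ gives $W\cap U\subset S$, and our supposition gives $S\subset V$. Hence $S=W\cap U$.

Let $E$ be the field of real numbers algebraic over $K_c(\Theta,v_1,\dots,v_n)$. It is real closed. By (4.2), $S$ is described by polynomial equations and inequalities over $E$. As a nonempty open subset of $W$, the set $S$ contains $\dim W$ independent vectors.

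Tarski's transfer principle states that a finite system of polynomial equations and inequalities over a real closed subfield of $\mathbb R$ has a solution in that subfield whenever it has a real solution. Independence is expressed by a positive Gram determinant. Thus $S\cap E^n$ also contains $\dim W$ independent vectors, and $W$ is defined over $E$. But

$$\operatorname{trdeg}_{\mathbb Q}E\le c(n-c)+|\Theta|+n<c(n-c)+\sigma,$$

contrary to Lemma 3. This proves Claim 2.

Each row supplied by Claim 2 is independent of the fixed rows, so it occurs in a valid input. Hence $\Gamma$ does not end in a failure.

Suppose that $\Gamma$ ends with an output $x(a)$. For a sequence of rows $a\to v$, this output satisfies the fixed equations and $a^Tx(a)=\beta$. Since $x(a)$ is continuous at $v$, the vector $x(v)$ satisfies the fixed equations and $v^Tx(v)=\beta$. This contradicts the choice of $\beta$.

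Therefore $\Gamma$ is not the whole path. By maximality, the next node is an operation that brings the count to the required number. Every row supplied by Claim 2 causes this operation to be performed. ∎

**THEOREM 3.** *Let $k\ge1$, $m\le n$ and $l=\lceil m/k\rceil$. Every $k$-method performs at least $\frac12(\Phi_k(m,n)-nl)$ multiplications on some full row rank system. It also performs at least $\Phi_k(m,n)-nl$ additions on some such system.*

PROOF: Take a schedule attaining $\Phi_k(m,n)$. List its indices block by block, with each $J_i$ in increasing order. We construct one equation for each index.

At any stage, let $V$ be the span of the rows constructed, $B$ the set of indices used, and $q_1<q_2<\cdots$ the elements of $[n]\setminus B$. We maintain

$$\dim V=|B|,\qquad f_t(V)\ge q_t\quad\text{for all }t. \tag{4.3}$$

Initially $V=0$ and $f_t(V)=q_t=t$.

Suppose that the next index is $q_j$. We show that any row $a\in G_{f_j(V)}\setminus V$ preserves (4.3). Put $V'=V+\mathbb Ra$. For every $q$,

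$$\dim(V'+G_q)-\dim V'\le\dim(V+G_q)-\dim V,$$

and the two sides differ by exactly one when $q\ge f_j(V)$. Hence $f_t(V')\ge f_t(V)$ for all $t$, and $f_t(V')\ge f_{t+1}(V)$ for $t\ge j$. Deleting $q_j$ leaves the first $j-1$ unused indices in place and shifts the others by one position. So (4.3) is preserved.

If $q_j$ is not the last index of its block, choose any such row, with right-hand side zero. If $q_j=c_i$, choose the equation by Lemma 4. At that moment $B=B_i\setminus\{c_i\}$, and

$$\sigma_j(V)\ge\sum_{t=1}^j(q_t-t)=\#\{(p,q):\ p<q\le c_i,\ p\in B,\ q\notin B\}\ge\varphi_i.$$

Thus step $i$ performs at least $(\varphi_i-n)/2$ multiplications. The method is deterministic and has not read the later blocks, so later choices do not affect this step. Summing over $i$ proves the first assertion. The second follows in the same way from the second part of Lemma 4. ∎

## 5. COMPUTATIONAL RESULTS

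It remains to estimate $\Phi_k(n,n)$.

For $k=1$, a schedule is a permutation $c_1,\dots,c_n$ of $[n]$. By (2.4), $\sum_i\varphi_i$ counts the triples $h<i<j$ with $c_h<c_j<c_i$. These are the occurrences of the pattern 132. Stromquist, and independently Galvin and Kleitman, proved that the largest number of such occurrences in a permutation of length $n$ is $(2\sqrt3-3+o(1))\binom n3$; see [12, Sections 1 and 2.2]. Hence

$$\Phi_1(n,n)=\Big(\frac{2\sqrt3-3}{6}+o(1)\Big)n^3. \tag{5.1}$$

For general $k$ we have the following bounds. The lower one adapts the layered construction used for the pattern 132.

**LEMMA 5.** *For fixed $k$,*

$$\Big(\frac{2\sqrt{k^2+k+1}-k-2}{6k^2}-o(1)\Big)n^3\le\Phi_k(n,n)\le\frac{n^3}{6(k+1)}.$$

PROOF: Fix a schedule and an index $q\in J_{j+1}$. This index can be the second member of a pair in (2.4) only at steps $i\le j$ with $c_i>q$. Let these steps be $i_1<\dots<i_r$, so that $i_t\le j-r+t$.

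The set $B_{i_t-1}$ has $k(i_t-1)$ elements, of which at least $t-1$ exceed $q$. So the contribution of $q$ is at most

$$\sum_{t=1}^r\big(k(j-r+t-1)-(t-1)\big)\le kjr-\frac{k+1}2r^2\le\frac{(kj)^2}{2(k+1)}.$$

When the indices are listed block by block, the $u$-th one has $kj\le u-1$. Summation over $u$ gives the upper bound.

For the lower bound, fix $0<\alpha<1$ and let $h=\alpha n+O(1)$ be a multiple of $k$. Begin with an optimal schedule on $[h]$. Form each further full block from the $k-1$ smallest unused indices and the largest unused index. Any remaining indices form the last block.

The further full block numbered $t=0,1,\dots$ contributes at least $(h+(k-1)t)(n-h-k(t+1))$. Therefore

$$\Phi_k(n,n)\ge\Phi_k(h,h)+\frac{h(n-h)^2}{2k}+\frac{(k-1)(n-h)^3}{6k^2}-O(n^2).$$

Let $z=\liminf\Phi_k(n,n)/n^3$. Taking lower limits and solving for $z$ gives

$$6k^2z\ge\frac{k-1+(k+2)\alpha-(2k+1)\alpha^2}{1+\alpha+\alpha^2}.$$

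Put $\rho=\sqrt{k^2+k+1}$ and $\alpha=(k+2-\rho)/(2\rho+k-1)$, which lies in $(0,1)$. The right-hand side then equals $2\rho-k-2$. ∎

Let $\operatorname{Mult}_k(m,n)$ and $\operatorname{Add}_k(m,n)$ be the least worst-case numbers of multiplications and of additions, each minimised separately over all $k$-methods.

**THEOREM 4.** *Fix $k\ge1$. For the deterministic methods of Definition 1, as $n\to\infty$ and uniformly in $m\le n$,*

$$\operatorname{Mult}_k(m,n)=\tfrac12\Phi_k(m,n)+o(n^3),\qquad\operatorname{Add}_k(m,n)=\Phi_k(m,n)+o(n^3).$$

*For square systems,*

$$\operatorname{Mult}_1(n,n)=\Big(\frac{2\sqrt3-3}{12}+o(1)\Big)n^3,$$

*and*

$$\frac{2\sqrt{k^2+k+1}-k-2}{12k^2}-o(1)\le\frac{\operatorname{Mult}_k(n,n)}{n^3}\le\frac1{12(k+1)}+o(1).$$

PROOF: We have $nl\le n^2$ and $\Phi_k(m,n)\le n^3$. Since $\varepsilon$ is arbitrary, Theorems 2 and 3 give the first two formulas. The others follow from (5.1) and Lemma 5. ∎

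Table 1 compares the leading terms for general nonsingular systems.

| Method | Equations per step | Coefficient of $n^3$ |
|---|---|---|
| Huang (as counted in [3]) | 1 | $3/2$ |
| Rank two method [3] | 2 | $5/4$ |
| Implicit LX [13] | 1 | $1/3$ |
| Optimum, attained by Algorithm 1 | 1 | $(2\sqrt3-3)/12\approx0.0387$ |
| Optimum, approached by Algorithm 1 as $\varepsilon\to0$ | 2 | between $(\sqrt7-2)/24\approx0.0269$ and $1/36\approx0.0278$ |

*Table 1: Worst-case numbers of multiplications for $m=n$.*

**REMARK 2.** The known devices of Section 3, applied to the whole nontrivial part of the Abaffian at every step, would give the coefficient $1/(12k)$. The further reduction comes from stopping the scan early and using Theorem 1(ii). For $k\ge2$, we have not found the asymptotics of $\Phi_k(n,n)$ in closed form. The interval in Table 1 reflects only this counting problem, since Theorems 2 and 3 involve the same quantity $\Phi_k$.

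**REMARK 3.** These results concern operation counts in exact arithmetic. The pivoting rule is not designed for numerical stability, and for $k\ge2$ the constants supplied by Lemma 1 are very large. The lower bound makes no assertion about randomised algorithms or bit complexity.
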